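\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\wo}{w^{\mathsf{ood}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{Three Environments Suffice: Polynomial-Time Recovery of Out-of-Distribution Solutions under Confounding and Unknown Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant risk minimization (IRM) seeks the causal predictor when the observed features are an unknown mixture of causal and spurious ones. Its guarantee for linear models needs a number of environments that grows with the dimension, and it comes with no efficient algorithm. We study the linear model with confounders and anti-causal variables used by Arjovsky et al.\ and by Ahuja, Shanmugam and Dhurandhar. We allow an unknown linear mixing, and every parameter except the mixing and the causal coefficients may change across environments. If there are at least two causal features, we show that three generic environments determine the ideal out-of-distribution (OOD) predictor in every dimension, and we compute it in polynomial time. After an inverse-polynomial random perturbation of any instance, polynomially many samples suffice. Two environments almost never suffice when spurious features outnumber causal ones. More generally, if the label and the spurious features depend on the causal features through a proper $r$-dimensional summary, then $2r+1$ environments suffice, and $r+1$ can be necessary.
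\end{abstract}

\section{Introduction}
A model that predicts a clinical outcome can lean on measurements that are consequences of the outcome, or that share an unrecorded cause with it. Such a model may do well in one hospital and fail in the next. The difficulty is greater when no single measurement is purely causal or purely spurious, because the right features must then be constructed and cannot just be selected.

Invariant risk minimization (IRM) \cite{irm} addresses this problem with data from several environments. For linear mixtures of causal and spurious features it identifies the ideal out-of-distribution (OOD) predictor, provided that one can solve a non-convex problem and has more environments than spurious features. Its authors asked which problems can be solved from few environments.

Ahuja, Shanmugam and Dhurandhar \cite{lrg} asked for algorithms that provably converge to good OOD predictors in linear models with confounders and anti-causal variables. Building on \cite{games}, they gave a game whose equilibrium is closer to the ideal predictor than empirical risk minimization (ERM) is. Their guarantee needs unmixed features, no anti-causal variables and uncorrelated spurious features. It gives the ideal predictor itself when every spurious coefficient changes sign.

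In this work we answer both questions for the full model of \cite{lrg}, with an unknown mixing added. The model is the case $r=1$ of a family in which the label and the spurious features see the causal features through an unknown $r$-dimensional summary.
\begin{itemize}
\item \textbf{Exact recovery.} Three environments, or $2r+1$ in general, determine the ideal predictor, and a sequence of linear systems computes it (Theorem \ref{thm:exact}). The number and strength of the confounders are arbitrary.
\item \textbf{Polynomial time and samples.} For a slightly perturbed version of any instance, three environments, or $3r$ in general, give accuracy $\epsilon$ from $\mathrm{poly}/\epsilon^2$ samples in polynomial time for fixed $r$ (Theorem \ref{thm:samples}).
\item \textbf{Lower bounds.} Three cannot be replaced by two, and $2r+1$ is optimal within a factor of two. If our condition that the causal features shift fails, the number of environments must grow linearly with the number of spurious features (Theorem \ref{thm:lower}).
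\end{itemize}
Our algorithms search over weights on the environments, which form a space of constant dimension. A suitable weighted sum of precision matrices has a null vector that reveals a purely causal feature. That feature then serves as an instrument for finding the others.

\section{Related Work}
Invariant causal prediction \cite{icp} and environment invariant least squares \cite{eills} can identify causal variables from two environments. They need unmixed features and search over all subsets. The general problem is NP-hard even when the solution is identifiable \cite{gu}; see \cite{zhou} for a conditional barrier to subspace recovery. Efficient estimators exist for unmixed features when interventions are additive and leave the structural coefficients fixed \cite{dantzig,negdro}, or under the conditions of \cite{gu}. A mixed-integer approach is developed in \cite{mip}.

With mixing, Theorem 9 of \cite{irm} allows arbitrary spurious features and uses linearly many environments. IRM needs that many even in simple Gaussian models \cite{risks,ifm}. The closest positive results are those of Chen et al.\ \cite{ifm} and Wang et al.\ \cite{isr}, who obtain logarithmic and constant numbers of environments. Both assume that, given the label, the invariant features have the same law in all environments and are independent of the spurious ones. Differences of covariance matrices then expose the spurious subspace. Covariate shift breaks the first assumption and confounding breaks the second, and we allow both. Causal representation learning recovers all latent variables, using a number of environments that grows with their number \cite{lee,ng}.

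Several of our tools have precedents. Finding a hidden subspace that several matrices map into a common subspace is the idea behind the attacks on oil-and-vinegar signatures \cite{ks,kpg}. Our null vectors solve a rectangular multiparameter eigenvalue problem \cite{shapiro}, which we linearize by Macaulay's method \cite{clo}. The finite-sample theorem is a smoothed analysis \cite{st}. It bounds condition numbers by distances to an algebraic set, as in \cite{demmel}.

\section{Background, Problem Formulation, and Approach}

\subsection{Linear SEMs and the Ideal OOD Predictor}
We observe $(X_e,Y_e)\in\R^n\times\R$ in environments $e=1,\dots,m$. There are $p$ causal features and $q\ge1$ spurious features, and $n=p+q$. The data follow a structural equation model (SEM).

\begin{assumption}\label{as:sem}
\textbf{Mixed linear SEM with confounders and anti-causal variables.}
\begin{equation}\label{eq:sem}
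\begin{split}
Y_e&\leftarrow\gamma^\T Z_e^1+\eta_e^\T H_e+\varepsilon_e,\\
Z_e^2&\leftarrow\alpha_eY_e+B_e\Gamma^\T Z_e^1+\Theta_eH_e+\zeta_e,\\
X_e&\leftarrow S\,(Z_e^1,Z_e^2).
\end{split}
\end{equation}
The matrix $S\in\R^{n\times n}$ is invertible, and $R=(\gamma,\Gamma)\in\R^{p\times r}$ has rank $r\geq 1$. The causal features $Z_e^1\in\R^p$ have mean zero and covariance $\Sigma_{e1}\succ0$. The confounders $H_e\in\R^s$ and the noises $\varepsilon_e\in\R$, $\zeta_e\in\R^q$ have mean zero and positive variances, equal to one for $H_e$. Their coordinates are uncorrelated with each other and with $Z_e^1$.
\end{assumption}

When $r=1$ the term with $\Gamma$ is absent. If also $S=I$, this is the SEM of \cite[Assumption 2]{lrg}, which comes from the experiments of \cite{irm}. The learner knows $r$, and does not know $p$, $q$, $s$ or any parameter.

The ideal OOD predictor is $\wo=S^{-\T}(\gamma,0)$. Its residual is $N_e=\eta_e^\T H_e+\varepsilon_e$, whatever happens to the law of $Z_e^1$ or to the mechanism of $Z_e^2$. Every other linear predictor has unbounded risk under such changes.

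Let $A_e=(\alpha_e,B_e)\in\R^{q\times r}$, and let $\Omega_e$ be the covariance of $(N_e,\Theta_eH_e+\zeta_e)$. Given $S$ and $R$, the second moments in environment $e$ are determined by
\[
\theta_e=(\Sigma_{e1},A_e,\Omega_e).
\]
Every positive definite $\Omega_e$ occurs if $s\ge q+1$. We also write
\[
\xi_e=Z_e^2-A_eR^\T Z_e^1,\qquad C_e=\Cov(\xi_e),\qquad c_e=\Cov(\xi_e,N_e),\qquad P_e=\Sigma_{e1}^{-1}.
\]

\subsection{A Hidden Pair of Subspaces}
The observable quantities are $\Sigma_e=\E[X_eX_e^\T]$ and $\rho_e=\E[X_eY_e]$. They give the precision matrix $K_e=\Sigma_e^{-1}$ and the least squares solution $w_e^*=K_e\rho_e$. Define
\[
U=S^{-\T}(\R^p\times\{0\}),\qquad V=S(\ker R^\T\times\{0\}).
\]
A vector $u$ lies in $U$ exactly when $u^\T X_e$ uses only causal features. The space $V$ consists of the displacements of the causal features that leave the summary $R^\T Z_e^1$ unchanged. We have $\dim U=p$ and $\dim V=p-r$. We use the same letter for a real subspace and its complexification.

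\begin{proposition}\label{prop:structure}
Under Assumption \ref{as:sem}, let $z=S(v,y)$, $t=R^\T v$ and $x_e=C_e^{-1}(y-A_et)$. Then
\begin{equation}\label{eq:structure}
S^\T K_ez=(P_ev-RA_e^\T x_e,\;x_e),\qquad w_e^{*\T}z=t_1+c_e^\T x_e .
\end{equation}
In particular, $K_eV\subseteq U$ and $w_e^*\perp V$ for every $e$.
\end{proposition}

All proofs are in the Appendix. Put $k=r+2$. For $\lambda\in\C^j$ write $K(\lambda)=\sum_{e\le j}\lambda_eK_e$, and define $P(\lambda)$ in the same way. Since $\dim U-\dim V=r$, some nonzero $\lambda\in\C^k$ gives $K(\lambda)$ a null vector in $V$. The next assumption rules out false null vectors.

\begin{assumption}\label{as:gp}
\textbf{Spurious mechanisms are in general position.} Let $0\ne\lambda\in\C^k$ and $z\in\C^n$. If $K(\lambda)z\in U$ and $w_e^{*\T}z=0$ for all $e$, then $z\in V$.
\end{assumption}

\begin{assumption}\label{as:shift}
\textbf{Causal features shift.} $\gamma\in\sum_{e\le m}P_e\ker R^\T$.
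\end{assumption}

\begin{proposition}\label{prop:generic}
Let $m\ge2r+1$. Assumption \ref{as:gp} holds in each of the following cases, for all values of the parameters not mentioned:
\begin{enumerate}
\item[(a)] for almost every choice of the $\alpha_e$, the $B_e$ and the variances of the $\zeta_e$;
\item[(b)] if all $\alpha_e=0$ and $s\ge1$, for almost every choice of the $B_e,\Theta_e,\eta_e$ and the variances of the $\zeta_e$;
\item[(c)] for almost every choice of the $(A_e,\Omega_e)$.
\end{enumerate}
If $r<p$, Assumption \ref{as:shift} holds for almost every choice of the $\Sigma_{e1}$. If $r=1$, it holds if and only if the vectors $\Cov(Z_e^1,Y_e)=\Sigma_{e1}\gamma$ are not all parallel.
\end{proposition}

\subsection{Learning the Ideal OOD Predictor Exactly}
The equation $K(\lambda)z=0$ is bilinear. We make it linear by introducing an unknown vector $z_a$ for each product $\lambda^az$. Here $a\in\mathbb{N}^k$ is a multi-index, $|a|$ is its degree, and $1_e$ denotes the $e$-th unit multi-index.

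\medskip
\noindent\textbf{Algorithm 1: Subspace growing.} Start from $T=\{0\}$ and repeat the following until $T$ stops changing.
\begin{enumerate}
\item Set $F=\sum_{e\le m}K_eT$.
\item Solve the homogeneous linear system, in vectors $z_a\in\R^n$ with $|a|=kn$,
\begin{equation}\label{eq:macaulay}
w_e^{*\T}z_a=0\quad(\text{all }e,a),\qquad \sum_{e\le k}K_ez_{b+1_e}\in F\quad(|b|=kn-1).
\end{equation}
\item Replace $T$ by the span of all vectors $z_a$ that occur in solutions.
\end{enumerate}
Output the minimizer of $\E[(Y_1-w^\T X_1)^2]$ over $w\in F$.

\begin{theorem}\label{thm:exact}
If $m\geq 2r+1$ and Assumptions \ref{as:sem}, \ref{as:gp} and \ref{as:shift} hold, then Algorithm 1 outputs $\wo$ after $m\,n^{O(r)}$ arithmetic operations.
\end{theorem}

\textbf{Insights from Theorem \ref{thm:exact}.} Take $r=1$ and three environments. Fix any mixing, any confounding weights, and any causal covariances for which the vectors $\Cov(Z_e^1,Y_e)$ are not all parallel. For almost all anti-causal weights and noise variances, Algorithm 1 returns the ideal predictor in polynomial time. The number of spurious features plays no role in the number of environments.

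\subsection{Learning the Ideal OOD Predictor from Samples}
A statement about almost all parameters does not exclude exponential sensitivity to sampling error. Algorithm 1 may also run for $p$ rounds and amplify errors in each. We therefore give a second algorithm, which has a fixed number of stages.

\begin{assumption}\label{as:smooth}
\textbf{Smoothed parameters.} The free entries of $\theta_1,\dots,\theta_m$ are independent. Each is uniform on an interval of length $2\sigma\le1$ with an arbitrary center. On the resulting box, $\|A_e\|\le\kappa$, and the singular values of $S,R,\Sigma_{e1},\Omega_e$ lie in $[1/\kappa,\kappa]$. The law in environment $e$ depends on this draw only through $\theta_e$, and $\E\|(X_e,Y_e)\|^4\le\kappa n^2$.
\end{assumption}

Let $W$ be the matrix with rows $w_e^{*\T}$, $e\le2r+1$. Hats denote sample versions.

\medskip
\noindent\textbf{Algorithm 2: Instrument search.} The parameters are a mesh $h$, a threshold $g$ and an integer $L$.
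\begin{enumerate}
\item Minimize $\|\hat K(\lambda)z\|^2+\|\hat Wz\|^2$ over unit $z\in\C^n$ and over $\lambda$ in an $h$-net of the unit sphere of $\C^k$. Call the minimizer $(\hat\lambda,\hat z)$. Form the $n\times r$ matrix of instruments
\[
\hat J=(\hat K_1\hat z,\;\hat K_{2r+2}\hat z,\dots,\hat K_{3r}\hat z).
\]
For $r=1$ this is the single column $\hat K_1\hat z$.
\item Draw $L$ independent uniform points $\mu$ on the unit sphere of $\C^2$. For each, compute the orthogonal projector onto the orthogonal complement of the range of
\[
\hat{\mathcal M}(\mu)=\begin{pmatrix}\hat K(\mu)&\hat J\\ \mu_1\hat W&0\\ \mu_2\hat W&0\end{pmatrix}.
\]
Let $\hat\Delta$ be the real part of the upper left $n\times n$ block of the average projector.
\item Let $\hat U$ be the span of the eigenvectors of $\hat\Delta$ with eigenvalue below $g$. Output the least squares estimate $\hat w\in\hat U$ from environment 1.
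\end{enumerate}

\begin{theorem}\label{thm:samples}
For every $r$ there is a constant $C$ with the following property. Let $r<p$ and $m=3r$, and let Assumptions \ref{as:sem} and \ref{as:smooth} hold. Let $\epsilon,\delta\in(0,1)$ and $\Lambda=n\kappa/(\sigma\delta)$. Given $\Lambda^C/\epsilon^2$ independent samples per environment, Algorithm 2 satisfies
\[
\|\hat w-\wo\|\le\epsilon
\]
with probability at least $1-\delta$. Its parameters depend only on $r,\Lambda,\epsilon$, and its running time is at most $(\Lambda/\epsilon)^{O_r(1)}$.
\end{theorem}

The probability is over the parameters, the samples and the points $\mu$. For $r=1$ the theorem again uses three environments. The proof also shows that $\hat U$ is within $\epsilon$ of $U$, so the whole causal representation is recovered.

\subsection{How Many Environments Are Needed?}

\begin{theorem}\label{thm:lower}
Consider Gaussian models satisfying Assumption \ref{as:sem} with $s\geq q+1$, and suppose that $p,q,r$ are known.
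\begin{enumerate}
\item[(i)] Let $r=1$, $m=2$ and $p<q$. Every measurable function of the two distributions differs from $\wo$ for almost every $(S,\gamma,\theta_1,\theta_2)$.
\item[(ii)] Suppose that Assumption \ref{as:shift} fails and $m\le q/r$. For almost every choice of the $(A_e,\Omega_e)$, there are infinitely many models with the same $m$ distributions and pairwise different ideal predictors.
\end{enumerate}
\end{theorem}

Part (i) shows that three environments are optimal. Part (ii) applies whenever $r=p$, and whenever the causal covariance is the same in all environments. So under general confounding, covariate shift is \emph{needed} for learning from few environments.

Part (ii) also applies when $p=r+1$, $m\le r$ and $q\ge r^2$. The sum in Assumption \ref{as:shift} is then spanned by at most $p-1$ vectors, and generically it misses $\gamma$. Hence $r+1$ environments can be necessary, and Theorem \ref{thm:exact} is optimal within a factor of two.

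\section{Conclusion}
In the linear model with confounders, anti-causal variables and unknown mixing, the ideal OOD predictor can be learned from three environments with polynomial time and samples. In general two environments are not enough. Our guarantees concern generic or smoothed instances with a proper summary. The exponents in Theorem \ref{thm:samples} are large, and we report no experiments. It remains open whether $O(r)$ environments allow a running time polynomial in both $n$ and $r$.

\section{Appendix}
Norms are Euclidean or spectral. The symbol $^\T$ is the transpose, also for complex matrices, and $^\dagger$ is the conjugate transpose. We use three standard facts.

\begin{enumerate}
\item[(F1)] If $L_1,\dots,L_k:\C^a\to\C^b$ are linear, $a\ge1$ and $b\le a+k-2$, then $\sum_e\lambda_eL_ez=0$ for some nonzero $\lambda$ and $z$. Indeed, the Segre variety $\mathbb{P}^{k-1}\times\mathbb{P}^{a-1}$ has dimension $a+k-2$, so it meets every linear space of codimension at most $a+k-2$.
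\item[(F2)] (Macaulay; see \cite[Chapter 3]{clo}.) Suppose that some forms of degree $a\ge1$ in $k$ variables have no common zero in $\C^k\setminus\{0\}$. Then $k$ suitable linear combinations of them have none either, and their ideal contains every monomial of degree greater than $k(a-1)$. The resultant of $k$ forms of degree $a$ is a polynomial of degree $ka^{k-1}$ in their coefficients. It vanishes exactly when they have a nonzero common zero.
\item[(F3)] For a complex unit vector $x$ and any $v$, the matrix $E=vx^\dagger+\bar xv^\T-(v^\T x)\bar xx^\dagger$ satisfies $E=E^\T$, $Ex=v$ and $\|E\|\le3\|v\|$.
\end{enumerate}

Call a matrix $Q(\lambda)$ of linear forms \emph{injective} if it has full column rank for every complex $\lambda\ne0$.

\begin{lemma}\label{lem:res}
Let $Q_\theta(\lambda)$ be a matrix of linear forms in $k$ variables with $a\geq 1$ columns. Suppose that its coefficients are polynomials of degree at most $d$ in $\theta$, and that it is injective for some complex $\theta$. Then some nonzero polynomial of degree at most $ka^kd$ vanishes at every complex $\theta$ for which $Q_\theta$ is not injective.
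\end{lemma}
\begin{proof}
At the given value of $\theta$, choose $k$ linear combinations of the maximal minors with no nonzero common zero. Keep the combining coefficients fixed and take the resultant as a function of $\theta$.
\end{proof}

\subsection{Proposition \ref{prop:structure}}
\begin{proof}
The vector $\xi_e=\alpha_eN_e+\Theta_eH_e+\zeta_e$ is uncorrelated with $Z_e^1$. Hence the inverse covariance of $(Z_e^1,Z_e^2)$, which is $S^\T K_eS$, has quadratic form
\[
v^\T P_ev+(y-A_eR^\T v)^\T C_e^{-1}(y-A_eR^\T v).
\]
Half its gradient is the first formula. The least squares prediction of $Y_e$ is $\gamma^\T Z_e^1+c_e^\T C_e^{-1}\xi_e$, which gives the second. If $z\in V$, then $t$, $y$ and $x_e$ vanish.
\end{proof}

\subsection{Proposition \ref{prop:generic}}
\begin{proof}
For Assumption \ref{as:gp} it suffices to treat $m=2r+1$. By \eqref{eq:structure}, the assumption says that for $\lambda\ne0$ the system
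\begin{equation}\label{eq:gp}
y=C_ex_e+A_et,\qquad t_1+c_e^\T x_e=0\quad(e\le2r+1),\qquad \sum_{e\le k}\lambda_ex_e=0
\end{equation}
forces $(t,y)=0$. For invertible $C_e$, this is equivalent to injectivity of the map sending $(t,y)$ to
\begin{equation}\label{eq:poly}
\sum_{e\le k}\lambda_e\adj(C_e)(y-A_et),\qquad
\Big(\lambda_j\big[t_1\det C_e+c_e^\T\adj(C_e)(y-A_et)\big]\Big)_{j\le k,\;e\le2r+1}.
\end{equation}
The coefficients are polynomials in the parameters. By Lemma \ref{lem:res}, it is enough to find one good parameter value in each case. By compactness, the good values of $(A_e,C_e,c_e)_e$ form an open set.

\emph{An auxiliary system.} Write $t=(t_1,t')$ and let $D_e=\mathrm{diag}(1^e,2^e,\dots,q^e)$. We claim that for generic $B_e$ and $a_e\in\R^q$, the system
\begin{equation}\label{eq:aux}
x_e=D_e(y-B_et'),\qquad t_1+a_e^\T x_e=0\quad(e\le2r+1),\qquad \sum_{e\le k}\lambda_ex_e=0
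\end{equation}
has no solution with $\lambda\ne0$ and $(t,y)\ne0$. There are three cases. In each, the bad parameters lie in a proper complex algebraic subset.

Suppose $t'=0$. The polynomial $\sum_{e\le k}\lambda_ei^e$ has at most $r+1$ positive roots $i$, so $y$ is supported on at most $r+1$ coordinates. For each such support, the scalar equations are $2r+1\ge r+2$ linear equations in at most $r+2$ unknowns. Their matrix has a column of ones and otherwise generic entries. It has full column rank, so $(t,y)=0$.

Suppose $t'\ne0$ and all $x_e\ne0$. Up to scaling, the pairs $(\lambda,(t,y))$ form a variety of dimension $(r+1)+(q+r-1)=q+2r$. For a fixed pair, the vector equation imposes $q$ independent conditions on the $B_e$. The scalar equations then impose $2r+1$ independent conditions on the $a_e$. The total exceeds $q+2r$.

Suppose $t'\ne0$ and $x_j=0$ for some $j$. Then $t_1=0$ and $y=B_jt'$. For each of the $2r$ indices $e\ne j$ we get $a_e^\T D_e(B_j-B_e)t'=0$, which is a nontrivial condition on $(a_e,B_e)$. Up to scaling, $t'$ has only $r-2$ degrees of freedom. This proves the claim.

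\emph{Cases (a) to (c).} Fix real good values of $(B_e,a_e)$, and let $\Cov(\zeta_e)=D_e^{-1}$. For (a), let $\nu_e$ be the variance of $N_e$ and put $\alpha_e=a_e/\nu_e$. If $\Theta_e=0$, then $c_e=a_e$ and $C_e=D_e^{-1}+\alpha_ea_e^\T$. Substituting $a_e^\T x_e=-t_1$ turns \eqref{eq:gp} into \eqref{eq:aux}. For arbitrary $\Theta_e$, multiply $\alpha_e,B_e,\zeta_e$ by a large number $b$. Rescaling $Z^2_e$ does not affect the assumption, so this is equivalent to replacing $\Theta_e$ by $\Theta_e/b$. Openness gives a good value. The same value serves for (c).

For (b), let $\Theta_e$ have first column $a_e/b$ and zeros elsewhere, and let $\eta_e=(b,0,\dots,0)$. Then $c_e=a_e$, and $C_e\to D_e^{-1}$ as $b\to\infty$. Openness applies again.

\emph{Assumption \ref{as:shift}.} The first summand has dimension $p-r\geq1$. As long as the sum is a proper subspace of $\R^p$, a further generic $P_e$ enlarges it. So $r+1$ generic environments give all of $\R^p$. If $r=1$, then $P_e\ker\gamma^\T=(\Sigma_{e1}\gamma)^\perp$. Two different hyperplanes span $\R^p$. A single one of these does not contain $\gamma$, because $\gamma^\T\Sigma_{e1}\gamma>0$.
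\end{proof}

\subsection{Theorem \ref{thm:exact}}
\begin{proof}
Suppose that $T\subseteq V$ at the start of a round, so that $F\subseteq U$. Let $T'$ be the new space. Constant families $z_a=z\in T$ solve \eqref{eq:macaulay}, so $T\subseteq T'$.

\emph{We have $T'\subseteq V$.} Let $\mathcal N\supseteq V$ be the space of vectors orthogonal to all $w_e^*$. We may assume $\mathcal N\ne V$. The $K_e$ induce maps $Q_e:\mathcal N/V\to\R^n/U$, and Assumption \ref{as:gp} says that $Q(\lambda)=\sum_{e\le k}\lambda_eQ_e$ is injective. Its maximal minors have degree at most $n$ and no nonzero common zero. By (F2), their ideal contains every $\lambda^a$ with $|a|=kn$.

By Cramer's rule, a maximal minor times the identity matrix is a left polynomial multiple of $Q(\lambda)$. So for each such $a$ there are matrices $G_b$ with
\[
\lambda^aI=\sum_{|b|=kn-1}\lambda^bG_bQ(\lambda).
\]
Take a solution of \eqref{eq:macaulay} and let $[z_c]$ be the class of $z_c$ in $\mathcal N/V$. Apply the coefficient of $\lambda^c$ in this identity to $[z_c]$, and sum over $c$. Since $F\subseteq U$, this gives
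\[
[z_a]=\sum_bG_b\sum_{e\le k}Q_e[z_{b+1_e}]=0.
\]

\emph{If $T\ne V$, then $T'\ne T$.} The $K_e$ induce maps $V/T\to U/F$. Since $K_1$ is invertible, $\dim F\ge\dim T$, and hence $\dim U/F\le\dim V/T+r$. By (F1) there are complex $\lambda\ne0$ and $z\in V\setminus T$ with $K(\lambda)z\in F$. The real and imaginary parts of $z_a=\lambda^az$ solve \eqref{eq:macaulay}, and they do not all lie in $T$.

The algorithm therefore stops within $p$ rounds, with $T=V$ and $F=\sum_eK_eV$. By \eqref{eq:structure} and Assumption \ref{as:shift}, $\wo\in F\subseteq U$. The residual of $\wo$ is uncorrelated with $u^\T X_1$ for all $u\in U$, so the output is $\wo$. Each round is Gaussian elimination on $n\binom{kn+k-1}{k-1}=n^{O(r)}$ unknowns.
\end{proof}

\subsection{Theorem \ref{thm:samples}}
We write $a\lesssim b$ for $a\le\Lambda^Cb$, with $C$ depending only on $r$. A quantity is \emph{small} if it is at most $\Lambda^{-C}$ for a sufficiently large such $C$. A statement is \emph{likely} if its failure probability can be made at most $\Lambda^{-C_0}$, for any prescribed $C_0=C_0(r)$, by enlarging the implicit exponents. By Assumption \ref{as:smooth}, the matrices $S,K_e,P_e,C_e$ and their inverses have norm $\lesssim1$. So do $R$, $A_e$, $c_e$ and $W$.

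We first show that a random real point is far from the complex zeros of a polynomial.

\begin{lemma}\label{lem:tube}
Let $f\ne0$ be a complex polynomial of degree at most $d\geq1$ in $M$ variables. Let $\theta$ be uniform on a real cube of side $2\sigma$. With probability at least $1-\delta'$, the polynomial $f$ has no complex zero within distance $\sigma\delta'/(4M^{3/2}d^4)$ of $\theta$.
\end{lemma}
\begin{proof}
Let $\omega=\sigma\delta'/(2Md^3)$, and let $\nabla^jf$ be the vector of all ordered partial derivatives of order $j$. Fix $i\le M$, $0\le j<d$, and all coordinates except $\theta_i$. As a polynomial in $\theta_i$, the vector $\nabla^jf$ has at most $d+1$ coefficients. In an orthonormal basis of their span, it is a list of at most $d+1$ nonzero scalar polynomials. These have at most $2d^2$ roots in total.

Except with probability $2d^2\omega/\sigma$, the coordinate $\theta_i$ is at distance at least $\omega$ from all these roots. Then each scalar polynomial has logarithmic derivative at most $d/\omega$ in modulus, so $\|\partial_i\nabla^jf(\theta)\|\le(d/\omega)\|\nabla^jf(\theta)\|$. A union bound over $i$ and $j$ shows that, with probability at least $1-\delta'$,
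\[
\|\nabla^jf(\theta)\|\le(\sqrt M\,d/\omega)^j|f(\theta)|\qquad\text{for all }j.
\]
In particular $f(\theta)\ne0$. For complex $v$ with $\|v\|\le\omega/(2\sqrt M\,d)$, Taylor's formula gives $|f(\theta+v)-f(\theta)|\le(\exp(1/2)-1)|f(\theta)|<|f(\theta)|$.
\end{proof}

We combine Lemmas \ref{lem:res} and \ref{lem:tube} as follows. Consider a matrix as in Lemma \ref{lem:res} with at most $r+2$ variables and with $a,d\lesssim1$. Then it is likely to be injective at all complex parameters within a distance $\gtrsim1$ of the drawn ones.

\begin{lemma}\label{lem:margin}
It is likely that, for all unit $\lambda\in\C^k$ and all $z\in\C^n$,
\[
\dist(K(\lambda)z,U)+\|Wz\|\gtrsim\dist(z,V).
\]
\end{lemma}
\begin{proof}
Apply the preceding remark to \eqref{eq:poly}, which is injective for some parameters by Proposition \ref{prop:generic}. It is likely that \eqref{eq:gp} has no nontrivial solution at any complex parameters within a distance $\gtrsim1$.

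Take unit vectors $\lambda$ and $(t,y)$, and put $x_e=C_e^{-1}(y-A_et)$. Suppose that
\[
\Big\|\sum_{e\le k}\lambda_ex_e\Big\|\le\omega,\qquad |t_1+c_e^\T x_e|\le\omega\quad(e\le2r+1),
\]
with $\omega>0$ small. We construct an exact solution of \eqref{eq:gp} at complex parameters within distance $\lesssim\omega^{1/8}$. This is a contradiction, and the lemma then follows from \eqref{eq:structure}.

An equation $t_1+c^\T x=0$ with error at most $\omega$ can be made exact by moving $c$ and $x$ by at most $3\sqrt\omega$. If one of them has norm at least $\sqrt\omega$, move the other. Otherwise $|t_1|\le2\omega$, and we replace both by $(\sqrt{-t_1},0,\dots,0)$. Now choose $j$ with $|\lambda_j|\ge k^{-1/2}$.

\emph{Case $\|x_j\|\ge\omega^{1/4}$.} Repair the scalar equations with $e\ne j$ as just described. Move $x_j$ by $\lesssim\sqrt\omega$ so that $\sum_e\lambda_ex_e=0$. The $j$-th scalar equation now has error $\lesssim\sqrt\omega$, and $\|x_j\|\ge\omega^{1/4}/2$. Repair it by moving $c_j$ by $\lesssim\omega^{1/4}$.

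\emph{Case $\|x_j\|<\omega^{1/4}$.} Then $|t_1|\lesssim\omega^{1/4}$. Set $t_1=0$ and $x_j=0$, and replace $\lambda$ by the $j$-th unit vector. The equation $\sum_e\lambda_ex_e=0$ and the $j$-th scalar equation now hold. Repair the other scalar equations by moves of size $\lesssim\omega^{1/8}$.

In both cases $y=C_ex_e+A_et$ now holds with error $\lesssim\omega^{1/8}$, and $\|(t,y)\|\ge1/2$. Hence $\|x_e\|+\|t\|\gtrsim1$ for every $e$. If $\|t\|\ge\|x_e\|$, absorb the error by a rank-one change of $A_e$. Otherwise absorb it by a symmetric change of $C_e$, using (F3). With the variance of $N_e$ held fixed, $\Omega_e$ is a cubic polynomial in $(A_e,C_e,c_e)$. So $\theta_e$ has moved by $\lesssim\omega^{1/8}$, as required.
\end{proof}

The next two lemmas show that the instruments are strong.

\begin{lemma}\label{lem:causal}
Let $0\le j<l\le k$, and condition on $P_1,\dots,P_j$. Fix a subspace $V'\subseteq\C^p$ of codimension at least $l-1$. Suppose that $\|P(\lambda)v\|\gtrsim\|\lambda\|\|v\|$ for all $\lambda\in\C^j$ and $v\in V'$. Then the same bound is likely to hold for all $\lambda\in\C^l$ and $v\in V'$.
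\end{lemma}
\begin{proof}
Assume $V'\ne0$. Up to scaling, the pairs $(\lambda,v)$ form a variety of dimension at most $(l-1)+(p-l)=p-1$. If $(\lambda_{j+1},\dots,\lambda_l)\ne0$, then by (F3) the equation $P(\lambda)v=0$ imposes $p$ independent conditions on $P_{j+1},\dots,P_l$. Thus $P(\lambda)|_{V'}$ is injective for generic complex symmetric $P_{j+1},\dots,P_l$.

Replacing these $P_e$ by $\adj(\Sigma_{e1})$ only rescales $\lambda$. So Lemmas \ref{lem:res} and \ref{lem:tube} show that injectivity is likely to hold within a complex distance $\gtrsim1$ of the drawn $(\Sigma_{e1})_{j<e\le l}$.

Suppose that $\omega=\|P(\lambda)v\|$ is small for unit $\lambda$ and $v$. By the hypothesis, $|\lambda_e|\gtrsim1$ for some $e>j$. By (F3), a symmetric change of $P_e$ of size $\lesssim\omega$ makes $P(\lambda)v=0$. This changes $\Sigma_{e1}$ by $\lesssim\omega$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:instr}
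Fix a unit $\mu\in\C^2$ with $|\mu_2|\gtrsim1$. Let $z\in V$ be a complex unit vector determined by the parameters and samples of the first $2r+1$ environments. Put $J=(K_1z,K_{2r+2}z,\dots,K_{3r}z)$. The following is likely. If $\|K(\lambda)z\|$ is small for some unit $\lambda\in\C^k$, then $(x,b)\mapsto K(\mu)x+Jb$ is a bijection from $V\times\C^r$ to $U$ with least singular value $\gtrsim1$.
\end{lemma}
\begin{proof}
By \eqref{eq:structure} we may replace $V,U,K_e$ by $V_0=\ker R^\T$, $\C^p$, $P_e$, and $z$ by the corresponding unit vector $v\in V_0$. Lemma \ref{lem:causal} with $j=0$ and $l=2$ shows that it is likely that
\begin{equation}\label{eq:two}
\|P(\lambda)x\|\gtrsim\|\lambda\|\|x\|\qquad(\lambda\in\C^2,\;x\in V_0).
\end{equation}

\emph{The first instrument.} For $x\in V_0$ write $P_1x=P(\mu)\Phi x+Ex$, where $\Phi x\in V_0$ and $Ex\perp P(\mu)V_0$. Let $x$ be a unit eigenvector of $\Phi$, with eigenvalue $\phi$. Then $Ex=(P_1-\phi P(\mu))x$. The vector $(1,0)-\phi\mu$ has norm at least $|\mu_2|$, so \eqref{eq:two} gives $\|E\|\gtrsim1$.

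Let $v_0$ be a top right singular vector of $E$, and let $V'$ be its orthogonal complement in $V_0$. This space has codimension $r+1$ in $\C^p$ and depends only on $P_1,P_2,\mu$. Apply Lemma \ref{lem:causal} to it with $j=2$ and $l=k$. Writing $v=av_0+v'$ with $v'\in V'$, we get
\[
1\le|a|+\|v'\|\lesssim|a|+\|P(\lambda)v'\|\lesssim|a|+\|P(\lambda)v\|.
\]
The last term is small, so $|a|\gtrsim1$. Hence $\dist(P_1v,P(\mu)V_0)=\|Ev\|\ge|a|\,\|E\|\gtrsim1$.

\emph{The other instruments.} Take $e=2r+2,\dots,3r$ in turn, and condition on all earlier environments. The space $P(\mu)V_0$ and the earlier instruments span a proper subspace of $\C^p$. Let $u$ be a unit vector orthogonal to it. The polynomial $u^\dagger\adj(\Sigma_{e1})v$ in the entries of $\Sigma_{e1}$ is nonzero. If $|u^\dagger P_ev|$ were small, (F3) would give a zero of this polynomial at a small distance from $\Sigma_{e1}$. By Lemma \ref{lem:tube}, it is therefore likely that $|u^\dagger P_ev|\gtrsim1$.

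In suitable orthonormal bases, the map is now square and block triangular with $r+1$ diagonal blocks. Its norm is $\lesssim1$, and each diagonal block has least singular value $\gtrsim1$. Since $r$ is fixed, the claim follows.
\end{proof}

The last lemma gives the spectral gap in step 2 of Algorithm 2. Its bound does not depend on the dimension. The proof is the Bochner--Kodaira identity on the projective line, written out in coordinates.

\begin{lemma}\label{lem:avg}
Let $Q(\mu)=\mu_1Q_1+\mu_2Q_2$ satisfy $\tau\|x\|\le\|Q(\mu)x\|\le\tau'\|x\|$ for all unit $\mu\in\C^2$ and all $x$, where $\tau>0$. Let $\Pi(\mu)$ be the orthogonal projector onto the orthogonal complement of its range. For $\mu$ uniform on the unit sphere,
\[
\E\,\Pi(\mu)\succeq\frac{I}{1+(\tau'/\tau)^4}.
\]
\end{lemma}
\begin{proof}
Fix a vector $\ell$. For $\mu\ne0$ let $x(\mu)=(Q^\dagger Q)^{-1}Q^\dagger\ell$, so that $\Pi\ell=\ell-Qx$. The function $x$ is smooth, and $x(c\mu)=c^{-1}x(\mu)$ for complex $c\ne0$. With $\partial_i=\partial/\partial\mu_i$ and $\bar\partial_i=\partial/\partial\bar\mu_i$, define
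\[
\mathcal D=\mu_2\bar\partial_1-\mu_1\bar\partial_2,\qquad \bar{\mathcal D}=\bar\mu_2\partial_1-\bar\mu_1\partial_2 .
\]
The real and imaginary parts of $\mathcal D$ generate rotations of $\R^4$. So the adjoint of $\mathcal D$ on the sphere is $-\bar{\mathcal D}$. Direct computation gives
\[
\mathcal D\bar{\mathcal D}-\bar{\mathcal D}\mathcal D=\sum_i(\bar\mu_i\bar\partial_i-\mu_i\partial_i),
\]
and by homogeneity this operator sends $x$ to $x$. Taking the inner product with $x$,
\[
\E\|x\|^2=\E\|\mathcal Dx\|^2-\E\|\bar{\mathcal D}x\|^2\le\E\|\mathcal Dx\|^2.
\]
Now apply $\mathcal D$ to $Q^\dagger(\ell-Qx)=0$. We have $\mathcal DQ=0$ and $\mathcal D(Q^\dagger)=Q(\bar\mu_2,-\bar\mu_1)^\dagger$. Hence $Q^\dagger Q\,\mathcal Dx=Q(\bar\mu_2,-\bar\mu_1)^\dagger\Pi\ell$, and $\|\mathcal Dx\|\le\tau'\tau^{-2}\|\Pi\ell\|$. Therefore
\[
\|\ell\|^2=\E\|Qx\|^2+\E\|\Pi\ell\|^2\le\big((\tau'/\tau)^4+1\big)\,\E\|\Pi\ell\|^2.\qedhere
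\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:samples}]
We choose $g$, then $L$, then $h$. Four events are used, each with failure probability at most $\delta/4$.

\emph{The spectral gap.} The first event is the conclusion of Lemma \ref{lem:margin}. Let $\pi$ be the orthogonal projector onto $U^\perp$, and define
\[
Q(\mu):V^\perp\to U^\perp\times\C^{4r+2},\qquad x\mapsto(\pi K(\mu)x,\;\mu_1Wx,\;\mu_2Wx).
\]
This map is linear in $\mu$. For unit $\mu$, its norm is $\lesssim1$ and its least singular value is $\gtrsim1$. Let $\Pi(\mu)$ be the projector of Lemma \ref{lem:avg}, extended by zero on $U\times\{0\}$. That lemma gives a fixed power $g$ of $1/\Lambda$ such that $\E\Pi(\mu)\succeq4g$ on $U^\perp\times\C^{4r+2}$.

Take $L=\lceil4(n+4r+2)/(\delta g^2)\rceil$. By Chebyshev's inequality in the Frobenius norm, the average of the $L$ projectors is within $g$ of its mean, except with probability $\delta/4$. This is the second event. Let $\Delta$ be the real part of the upper left $n\times n$ block of that average. Then $\Delta$ vanishes on $U$ and is at least $3g$ on $U^\perp$.

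\emph{The instruments.} The third event is that all sample second moments are within $h$ of the true ones. By Chebyshev's inequality, $12r\kappa n^2/(\delta h^2)$ samples per environment suffice. For small $h$, the errors in $\hat K_e$ and $\hat W$ are then $\lesssim h$.

By (F1), $K(\lambda)$ has a unit null vector in $V$ for some unit $\lambda$, and $W$ annihilates that vector. So the minimizer in step 1 satisfies $\|K(\hat\lambda)\hat z\|+\|W\hat z\|\lesssim h$. Lemma \ref{lem:margin} gives $\dist(\hat z,V)\lesssim h$. Let $z$ be a unit vector of $V$ closest to $\hat z$. Then $\|z-\hat z\|\lesssim h$ and $\|K(\hat\lambda)z\|\lesssim h$. The vector $z$ depends only on the first $2r+1$ environments.

For each drawn $\mu$, the number $|\mu_2|^2$ is uniform on $[0,1]$. Since $L\lesssim1$, a union bound shows that the conclusion of Lemma \ref{lem:instr} holds at all $L$ points, except with probability $\delta/4$, provided that $h$ is small. This is the fourth event.

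\emph{Perturbation.} Let $\mathcal M(\mu)$ be the matrix of step 2 built from the true $K_e$ and $W$ and from the matrix $J$ of Lemma \ref{lem:instr}. At each drawn $\mu$, it maps $V\times\C^r$ onto $U\times\{0\}$ with least singular value $\gtrsim1$. It is thus block triangular, and its other diagonal block is $Q(\mu)$. It follows that $\mathcal M(\mu)$ has full column rank with least singular value $\gtrsim1$. It also follows that the projector onto the orthogonal complement of its range is exactly $\Pi(\mu)$.

We have $\|\hat{\mathcal M}(\mu)-\mathcal M(\mu)\|\lesssim h$. The formula $I-\mathcal M(\mathcal M^\dagger\mathcal M)^{-1}\mathcal M^\dagger$ for the projector then gives $\|\hat\Delta-\Delta\|\lesssim h$. By Weyl's inequality and the Davis--Kahan theorem, $\dim\hat U=p$ and the projectors onto $\hat U$ and $U$ differ by $\lesssim h$.

Choose orthonormal bases $\hat O$ and $O$ of these spaces with $\|\hat O-O\|\lesssim h$. Then
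\[
\hat w=\hat O(\hat O^\T\hat\Sigma_1\hat O)^{-1}\hat O^\T\hat\rho_1,\qquad \wo=O(O^\T\Sigma_1O)^{-1}O^\T\rho_1,
\]
so $\|\hat w-\wo\|\lesssim h$. Take $h=\Lambda^{-C'}\epsilon$ with $C'$ large.

The net has $O_r(h^{-2k})$ points. Each point, and each $\mu$, requires one singular value decomposition. Computing these to accuracy $\mathrm{poly}(h)$ does not affect any bound above. This gives the running time.
\end{proof}

\subsection{Theorem \ref{thm:lower}}
\begin{proof}[Proof of (i)]
The two distributions are determined by two covariance matrices of size $n+1$. Let $\Psi$ be the polynomial map from $(S,\gamma,\theta_1,\theta_2)$ to these matrices. Each $\theta_e$ has $p(q+1)-q$ fewer entries than such a matrix. Outside a closed null set, $\Psi$ has constant rank. There its fibers are manifolds of dimension at least
\[
n^2+p-2\big(p(q+1)-q\big)=p^2+q^2+2q-p.
\]

The hyperplane $(\wo)^\perp$ equals $V\oplus U^\perp$. By \eqref{eq:structure}, the form $K_e$ is block diagonal on it. The blocks are $P_e$ restricted to $\ker\gamma^\T$, and $C_e^{-1}$. They range over all positive definite forms. So after discarding another null set, the forms $K_1,K_2$ on $(\wo)^\perp$ have distinct generalized eigenvalues.

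Now fix the value of $\Psi$ and the vector $\wo$. The space $V$ is spanned by generalized eigenvectors, so it has finitely many possible values. It determines $U=K_1V+\R\wo$. The first $p$ rows of $S^{-1}$ lie in $U$. The last $q$ rows lie in $V^\perp$, which has dimension $q+1$. Once $S$ is chosen, $\gamma,\theta_1,\theta_2$ are determined. Hence the parameters with these values of $\Psi$ and $\wo$ form a semialgebraic set of dimension at most $p^2+q^2+q$.

Since $q>p$, this set is null in its fiber. An estimator is constant on each fiber, so it is correct on a null subset of each fiber. The constant rank theorem and Fubini's theorem finish the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $F=\sum_eK_eV$. By hypothesis $\wo\notin F$. Choose a hyperplane $U_0$ of $U$ that contains $F$ but not $\wo$. This choice does not involve $(A_e,\Omega_e)$. The space $U\cap V^\perp$ has dimension $r$ and contains $\wo$. So $U_0\cap V^\perp$ has a basis $u_2,\dots,u_r$. Since $K_e\succ0$, we have $K_eV\oplus V^\perp=\R^n$, and therefore $U_0=K_eV\oplus(U_0\cap V^\perp)$ for every $e$.

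Consider the following $mr$ equations in $w\in V^\perp$:
\begin{equation}\label{eq:alt}
w^\T(\Sigma_ew-\rho_e)=0,\qquad u_i^\T(\Sigma_ew-\rho_e)=0\qquad(2\le i\le r,\;e\le m).
\end{equation}
They hold at $\wo$. Let $G_e=R^\T Z_e^1$. Then $(\wo,u_2,\dots,u_r)^\T X_e=\Xi G_e$ for a fixed invertible matrix $\Xi$. At $\wo$, the gradients of the equations for environment $e$ with respect to the coefficients of $Z_e^2$ are the columns of
\[
\Cov(Z_e^2,\Xi G_e)-\Cov(Z_e^2,N_e)\,\iota^\T
=A_e\big(\Cov(G_e)\Xi^\T-\nu_e\iota\iota^\T\big)-\Theta_e\eta_e\iota^\T .
\]
Here $\iota$ is the first unit vector of $\R^r$ and $\nu_e$ is the variance of $N_e$. Both $\nu_e$ and $\Theta_e\eta_e$ are blocks of $\Omega_e$. The matrix in parentheses is invertible for all but at most one value of $\nu_e$. Since $mr\le q$, the $mr$ gradients are linearly independent for almost all parameters. By the implicit function theorem, the solutions of \eqref{eq:alt} near $\wo$ form a manifold of dimension $q+r-mr\ge1$.

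It remains to show that each such $w$ is the ideal predictor of a model with the same distributions. Put $U'=U_0+\R w$, which has dimension $p$. For $z\in V$ we have $(K_ez)^\T(\Sigma_ew-\rho_e)=z^\T(w-w_e^*)=0$. Together with \eqref{eq:alt}, this shows that $N_e'=Y_e-w^\T X_e$ is uncorrelated with $u^\T X_e$ for all $u\in U'$.

Define new causal features by a basis of $U'$. Define a new summary $G_e'$ by a basis of the $r$-dimensional space $U'\cap V^\perp$ that starts with $w$. Define $q$ new spurious features by completing this to a basis of $V^\perp$. Since $U'+V^\perp=\R^n$, these features define an invertible mixing.

We have $U'=K_eV\oplus(U'\cap V^\perp)$. In environment $e$, the features given by $K_eV$ are uncorrelated with those given by $V^\perp$. So the new spurious features equal $A_e'G_e'+\xi_e'$, with $\xi_e'$ uncorrelated with the new causal features. Let $\alpha_e'$ be the first column of $A_e'$. The vector $(N_e',\xi_e'-\alpha_e'N_e')$ is a nondegenerate Gaussian independent of the new causal features. It can therefore be written in terms of $q+1$ confounders and independent noises. This is a model of the form \eqref{eq:sem} with ideal predictor $w$.
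\end{proof}

\subsection{Extensions}
\textbf{Unmixed features.} In the setting of \cite{lrg}, where $S=I$ and $r=1$, two environments suffice if $\gamma$ has at least two nonzero entries. Let $b_e=C_e^{-1}c_e$. By \eqref{eq:structure}, $w_e^*=((1-\alpha_e^\T b_e)\gamma,\;b_e)$. For generic $\Omega_e$, the ratios $w^*_{1i}/w^*_{2i}$ at the nonzero coordinates have exactly one repeated value, and it occurs exactly on the support of $\gamma$. Regression on that support gives $\wo$. The third environment is thus needed only because of the mixing.

\textbf{Non-linear mechanisms.} Suppose that $Z_e^1$ is Gaussian, and that $(Y_e,Z_e^2)$ is any centered, square-integrable function of $R^\T Z_e^1$ and independent noise, with $\Sigma_e\succ0$. This includes class labels. For $v\in\ker R^\T$, the feature $(P_ev)^\T Z_e^1$ is independent of $R^\T Z_e^1$, and hence of $(Y_e,Z_e^2)$. So $K_eS(v,0)=S^{-\T}(P_ev,0)$ and $w_e^*\perp V$ still hold. The first two steps of the proof of Theorem \ref{thm:exact} use only these relations and Assumption \ref{as:gp}. Under that assumption, and for $r<p$ and generic $\Sigma_{e1}$, Algorithm 1 ends with $F=U$. Any non-linear predictor can then be trained on the causal features alone.

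\begin{thebibliography}{99}
\bibitem{lrg} K. Ahuja, K. Shanmugam and A. Dhurandhar. Linear regression games: convergence guarantees to approximate out-of-distribution solutions. arXiv:2010.15234, 2020.
\bibitem{games} K. Ahuja, K. Shanmugam, K. R. Varshney and A. Dhurandhar. Invariant risk minimization games. arXiv:2002.04692, 2020.
\bibitem{irm} M. Arjovsky, L. Bottou, I. Gulrajani and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
\bibitem{ifm} Y. Chen, E. Rosenfeld, M. Sellke, T. Ma and A. Risteski. Iterative feature matching: toward provable domain generalization with logarithmic environments. arXiv:2106.09913, 2021.
\bibitem{clo} D. Cox, J. Little and D. O'Shea. \emph{Using Algebraic Geometry}, 2nd ed. Springer, 2005.
\bibitem{demmel} J. Demmel. The probability that a numerical analysis problem is difficult. \emph{Mathematics of Computation} 50, 1988.
\bibitem{eills} J. Fan, C. Fang, Y. Gu and T. Zhang. Environment invariant linear least squares. \emph{Annals of Statistics} 52, 2024.
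\bibitem{gu} Y. Gu, C. Fang, Y. Xu, Z. Guo and J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.
\bibitem{kpg} A. Kipnis, J. Patarin and L. Goubin. Unbalanced oil and vinegar signature schemes. \emph{EUROCRYPT}, 1999.
\bibitem{ks} A. Kipnis and A. Shamir. Cryptanalysis of the oil and vinegar signature scheme. \emph{CRYPTO}, 1998.
\bibitem{lee} I. Lee, T. Jin and B. Aragam. Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.
\bibitem{ng} I. Ng, S. Xie, X. Dong, P. Spirtes and K. Zhang. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800, 2026.
\bibitem{icp} J. Peters, P. B\"uhlmann and N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. \emph{JRSS B} 78, 2016.
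\bibitem{risks} E. Rosenfeld, P. Ravikumar and A. Risteski. The risks of invariant risk minimization. arXiv:2010.05761, 2020.
\bibitem{dantzig} D. Rothenh\"ausler, P. B\"uhlmann and N. Meinshausen. Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. \emph{Annals of Statistics} 47, 2019.
\bibitem{shapiro} B. Shapiro and M. Shapiro. On eigenvalues of rectangular matrices. \emph{Proceedings of the Steklov Institute of Mathematics} 267, 2009.
\bibitem{st} D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM} 51, 2004.
\bibitem{isr} H. Wang, H. Si, B. Li and H. Zhao. Provable domain generalization via invariant-feature subspace recovery. arXiv:2201.12919, 2022.
\bibitem{negdro} Z. Wang, Y. Hu, P. B\"uhlmann and Z. Guo. Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850, 2024.
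\bibitem{mip} X. Zhang, R. Mazumder and A. Taeb. Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942, 2026.
\bibitem{zhou} Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang and R. Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.
\end{thebibliography}
\end{document}
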